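\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}[section]
\newtheorem{lemma}[claim]{Lemma}
\newtheorem{corollary}[claim]{Corollary}
\newtheorem{definition}[claim]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[claim]{Remark}
\newtheorem{example}[claim]{Example}

\def\Group{{\mathfrak G}}
\def\Z{{\mathbb Z}}
\def\reals{{\mathbb R}}
\def\prob{{\mathbb P}}
\def\E{{\mathbb E}}
\def\btheta{{\boldsymbol\theta}}
\def\bg{{\boldsymbol g}}
\def\ba{{\boldsymbol a}}
\def\bb{{\boldsymbol b}}
\def\bu{{\boldsymbol u}}
\def\bZ{{\boldsymbol Z}}
\def\cA{{\mathcal A}}
\def\cN{{\mathcal N}}
\def\cX{{\mathcal X}}
\def\sT{{\sf T}}
\def\sC{{\sf C}}
\def\TC{{\rm TC}}
\def\Tr{{\rm Tr}}
\def\eps{\varepsilon}

\title{Group Synchronization on Grids with Low-Entropy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

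\begin{document}
\maketitle

\begin{abstract}
In group synchronization, each vertex $v$ of a graph carries an unknown element $\btheta_v$ of a compact group $\Group$, and each edge carries a noisy observation of the difference between its endpoints. On the grid $\Z^d$, $d\ge3$, distant vertices are known to be synchronizable when the noise is close to the identity. We ask whether it is enough for the noise to have small entropy.

We prove that it is. For every finite group, every conjugation-invariant noise $\bZ$ and any two vertices $x,y$, the entropy of $\btheta_x^{-1}\btheta_y$ given the observations is at most $C\,H(\bZ)$, where $C$ is an absolute constant. This follows from an inequality valid for all compact matrix groups: the information lost over an arbitrary distance is at most a constant times the information gained by measuring one edge a second time. As $d\to\infty$ the factor $C$ can be taken to tend to one, while for $d=2$ there is no such factor. The proof of the inequality uses no Fourier analysis. It realizes the density evolution of a sparse-graph code inside $\Z^3$.
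\end{abstract}

\section{Introduction}

Let $\Group$ be a compact group, and attach independent uniformly random elements $(\btheta_v)_{v\in\Z^d}$ to the vertices of the grid. For each edge $(u,v)$, oriented in the positive direction, we observe
\begin{align}
Y_{uv}=\btheta_u^{-1}\btheta_v\,\bZ_{uv}\,.\label{eq:Model}
\end{align}
The $\bZ_{uv}$ are i.i.d., with a known law that is invariant under conjugation. For abelian groups this is no restriction. The \emph{weak recovery} problem of Abbe, Massouli\'e, Montanari, Sly and Srivastava \cite{AMMSS} asks for an estimate of $\btheta_x^{-1}\btheta_y$ whose advantage over a random guess does not vanish as $\|x-y\|\to\infty$.

For $d\ge3$, these authors show that weak recovery is possible if $\E\bZ=\lambda\,{\rm Id}$ in a matrix representation of $\Group$, with $\lambda$ close to one. Their threshold for $\lambda$ does not depend on the group. However, an observation can be very informative without being accurate in any representation. Two examples illustrate the range of possibilities.

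\begin{example}\label{ex:Cube}
Let $\Group=\Z_2^m$, and let $\bZ$ have at most $\eps m$ bits of entropy, so that each edge reveals at least $(1-\eps)m$ bits. If $\bZ$ is uniform on a subspace, we can pass to the quotient. If its coordinates are independent, we can treat them one at a time. If instead $\bZ$ is drawn from a fixed random list of $2^{\eps m}$ vectors, then every nontrivial character has mean $O(\sqrt m\,2^{-\eps m/2})$, by Hoeffding's inequality and a union bound. Hence $\lambda$ is exponentially small, and one would rather try to identify the noise from its sums around short cycles. A general law of the same entropy need not resemble any of these three.
\end{example}

\begin{example}\label{ex:Heat}
Let $\Group$ be a connected Lie group, and let $\bZ$ be Brownian motion at a small time $t$. An observation carries $\frac12\dim\Group\,\log(1/t)+O(1)$ nats. A second observation of the same edge adds only $\frac12\dim\Group\,\log2+o(1)$ nats.
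\end{example}

In both examples, a second look at an edge teaches us much less than the first. This suggests the following question, which makes no reference to a representation or a metric.
\begin{quote}
\emph{Is the uncertainty about $\btheta_x^{-1}\btheta_y$ controlled by the uncertainty about a single edge, uniformly over the distance, the group and the law of the noise?}
\end{quote}
Along a single path the entropy of the error can grow in proportion to the length. Moreover, there is no evident way to average the estimates given by different paths. We obtain the following answers.
\begin{description}
\item[Finite groups, $d\ge3$.] The conditional entropy of $\btheta_x^{-1}\btheta_y$ is at most $C\,H(\bZ)$. Thus weak recovery is possible whenever $H(\bZ)<C^{-1}\log|\Group|$.
\item[Compact groups, $d\ge3$.] Weak recovery is possible whenever the second look at an edge is worth less than a fixed small fraction of the first.
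\item[High dimension.] For any $\eps>0$, the condition $H(\bZ)\le(1-\eps)\log|\Group|$ suffices in all dimensions $d\ge d_0(\eps)$.
\item[Two dimensions.] Large cyclic groups carry noise of bounded entropy under which weak recovery is impossible.
\end{description}

The closest earlier result is the theorem of \cite{AMMSS} quoted above. Its proof averages matrix products over the unpredictable paths of \cite{BPP}. Garban and Spencer \cite{GS} used the same estimator to prove continuous symmetry breaking on the Nishimori line. For $\Group=\Z_2$, multiscale algorithms appear in \cite{AMMSS,EA}. In the opposite direction, the information-percolation bounds of Abbe and Boix \cite{AB} and Polyanskiy and Wu \cite{PW} deduce impossibility from an information-theoretic property of one edge. We are not aware of an earlier sufficient condition on grids in terms of entropy or mutual information that is uniform over groups.

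Section~\ref{sec:Results} states the results. Section~\ref{sec:Networks} develops some calculus for networks of channels and explains what we borrow from coding theory. Section~\ref{sec:Toy} treats the groups $\reals$ and $\Z$, which give some intuition. The positive results are proved in Sections~\ref{sec:Main} and~\ref{sec:High}, and the remaining arguments are in the appendices.

\medskip
\noindent{\bf Notations.} Group elements are written in boldface, and `uniform' refers to Haar measure. Logarithms are natural. Given variables $(X_i)$, we write $X_{<i}$ for those preceding $X_i$, and $X_{-i}$ for all but $X_i$.

\section{Main results}\label{sec:Results}

Throughout, $\Group$ is a nontrivial compact matrix group, possibly finite. A \emph{channel} $Q$ is a probability kernel from $\Group$ to a standard Borel space. The $\btheta_v$ are i.i.d.\ uniform. Given $\btheta$, the observations $Y=(Y_{uv})$ are independent, with $Y_{uv}\sim Q(\,\cdot\,|\btheta_u^{-1}\btheta_v)$.

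\begin{definition}
A channel $Q$ is \emph{equivariant} if there is a measurable map $(\ba,X,\bb)\mapsto\ba X\bb$ such that, for all $\ba,\bg,\bb\in\Group$, if $X\sim Q(\,\cdot\,|\bg)$ then $\ba X\bb\sim Q(\,\cdot\,|\ba\bg\bb)$.
\end{definition}

This is the symmetry used in \cite[Section 3]{AMMSS} to identify the posterior with a spin glass on the Nishimori line. It holds for the model \eqref{eq:Model}, for erasures, and for orthogonal matrices observed in additive Gaussian noise.

Let $\bg$ be uniform, and let $X,X'\sim Q(\,\cdot\,|\bg)$ be conditionally independent. The values of the first and the second look are
\begin{align}
I(Q)=I(\bg;X)\,,\qquad\delta(Q)=I(\bg;X'\,|\,X)\,.
\end{align}
We always assume $I(Q)<\infty$. For finite groups we also set $H(Q)=H(\bg|X)=\log|\Group|-I(Q)$, so that $\delta(Q)\le H(Q)$. In the model \eqref{eq:Model} we have $H(Q)=H(\bZ)$ and $\delta(Q)=H(\bZ^{-1}\bZ')-H(\bZ)$, with $\bZ'$ an independent copy. The latter is the entropic Ruzsa distance from $\bZ$ to itself \cite{Tao}.

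Following \cite{AMMSS}, weak recovery is \emph{solvable} if there are measurable $T_{xy}(Y)\in\Group$ such that the law of $\btheta_xT_{xy}(Y)\btheta_y^{-1}$ stays bounded away from the uniform law, in total variation, as $\|x-y\|\to\infty$.

\begin{theorem}\label{thm:Main}
There is an absolute constant $C_0$ such that, for every $d\ge3$, every $\Group$, every equivariant channel $Q$ and all $x\ne y$ in $\Z^d$,
\begin{align}
I(\btheta_x^{-1}\btheta_y;Y)\ \ge\ I(Q)-C_0\,\delta(Q)\,.\label{eq:Main}
\end{align}
If $\delta(Q)<I(Q)/C_0$, then weak recovery is solvable.
\end{theorem}

The proof of \eqref{eq:Main} works for any orientation of the edges. It uses only a finite set of edges, which depends on $x,y$ but not on $\Group$ or $Q$. From now on, $C_1=C_0+1$.

\begin{corollary}\label{cor:Finite}
If in addition $\Group$ is finite, then
\begin{align}
H(\btheta_x^{-1}\btheta_y\,|\,Y)\ \le\ H(Q)+C_0\,\delta(Q)\ \le\ C_1H(Q)\,.\label{eq:Finite}
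\end{align}
The posterior mode equals $\btheta_x^{-1}\btheta_y$ with probability at least $e^{-C_1H(Q)}$. In particular, weak recovery is solvable if $H(Q)<C_1^{-1}\log|\Group|$.
\end{corollary}
\begin{proof}
Subtract \eqref{eq:Main} from $\log|\Group|$. A distribution of entropy $h$ has an atom of mass at least $e^{-h}$. Apply this to the posterior and use Jensen's inequality.
\end{proof}

Thus a single $\eps>0$ works for all $m$ and all the laws in Example~\ref{ex:Cube}. In high dimension, distant pairs are almost as well determined as the input of a single observation.

\begin{theorem}\label{thm:High}
There are absolute constants $C,c>0$ such that, for every $d\ge3$, every finite $\Group$, every equivariant $Q$ and all $x,y$,
\begin{align}
H(\btheta_x^{-1}\btheta_y\,|\,Y)\ \le\ (1+Cd^{-c})\,H(Q)\,.\label{eq:High}
\end{align}
In particular, weak recovery is solvable if $I(Q)\ge Cd^{-c}\log|\Group|$.
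\end{theorem}

A polynomial rate is the best one can hope for, although our exponent is small. Indeed, suppose that $Q$ reveals its input with probability $p$ and erases it otherwise. Then $H(Q)=(1-p)\log|\Group|$. For $p=1/(2d)$ the revealed edges do not percolate, so the left side of \eqref{eq:High} tends to $\log|\Group|$. The factor is therefore at least $1+1/(2d)$.

The restriction $d\ge3$ is needed even for finite groups.

\begin{theorem}\label{thm:Plane}
Let $d=2$. There is an absolute constant $h_0$ such that, for every $q\ge5$, some noise $\bZ$ on $\Z_q$ with $H(\bZ)\le h_0$ makes weak recovery unsolvable.
\end{theorem}

\begin{remark}
Let $\eta(Q)$ be the best constant such that $I(U;X)\le\eta(Q)\,I(U;\bg)$ for all Markov chains $U\to\bg\to X$ whose last step is $Q$. For finite groups, weak recovery is impossible when $\eta(Q)$ is below the bond percolation threshold \cite[Theorem 2]{PW}. The choice $U=X'$ gives the ratio $I(X';X)/I(X';\bg)=1-\delta(Q)/I(Q)$. Theorem~\ref{thm:Main} is thus a partial converse: recovery is possible when this particular ratio is close to one.

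We do not know whether it suffices that $\eta(Q)$ be close to one. Nor do we know whether a bound $C\,H(Q)$ holds without equivariance, or for the groups $\Z_2^m$ in $d=2$. Our constant $C_0$ is very large, and we make no claim about efficient estimation.
\end{remark}

\section{Networks of channels and connection to coding theory}\label{sec:Networks}

A \emph{network} $\cX$ is a finite multigraph with oriented edges and two distinct terminals $x,y$. Consider the synchronization model on $\cX$. It is invariant under a global left multiplication, so the law of the observations given $(\btheta_x,\btheta_y)$ depends only on $\btheta_x^{-1}\btheta_y$. This defines a channel $Q_\cX$. It is equivariant, as one sees by acting on the edges incident to the terminals. Further, $I(Q_\cX)$ is at most $I(Q)$ times the number of edges. For the same reason, all the mutual informations below are finite.

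For $\Group=\Z_2$, series and parallel composition of networks are the check-node and variable-node operations of density evolution \cite{RU}. They are also the two steps of channel polarization \cite{Arikan}. Density evolution is governed by a potential, the Bethe free entropy. Kumar, Young, Macris and Pfister \cite{KYMP} use this potential for binary symmetric-output channels, and consider in particular the iteration for low-density generator-matrix codes started from perfect information. The monotone quantity in Lemma~\ref{lem:Potential} is modeled on their potential. We need a version for arbitrary groups, in which a variable node of large degree is replaced by a noisy graph of bounded degree. The lemmas of this section supply the tools.

Write $V'\preceq V$ if the channel $V'$ is \emph{degraded} from $V$, that is, obtained by following $V$ with another kernel. Let $V^\sT(\,\cdot\,|\bg)=V(\,\cdot\,|\bg^{-1})$. Let $R_1*\dots*R_k$ be the channel of a directed path whose edges carry $R_1,\dots,R_k$. Finally, if $X_V,X_R$ are conditionally independent observations of a uniform $\bg$ through $V$ and $R$, put
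\begin{align}
\delta(V|R)=I(\bg;X_V|X_R)=I(V)-I(X_V;X_R)\,.\label{eq:Relative}
\end{align}
Then $\delta(Q)=\delta(Q|Q)=\delta(Q^\sT)$, and degrading $V$ does not increase $\delta(V|R)$. The inequality in the next lemma is a form of the Kaimanovich--Vershik inequality \cite{KV}.

\begin{lemma}\label{lem:Series}
For equivariant channels, $R_1*R_2\preceq R_1$, $R_1*R_2\preceq R_2$, and
\begin{align*}
\delta(V|R_1*\dots*R_k)\le\sum_{i=1}^k\delta(V|R_i)\,.
\end{align*}
\end{lemma}
\begin{proof}
Given $X_1\sim R_1(\,\cdot\,|\bg)$, draw a uniform $\bu$ and $X_2\sim R_2(\,\cdot\,|\bu)$. Then $(X_1\bu^{-1},X_2)$ has law $(R_1*R_2)(\,\cdot\,|\bg)$. The second relation is symmetric.

For the inequality, let $\bg_1,\dots,\bg_k$ be the differences along the path and $X_1,\dots,X_k$ their observations. The pairs $(\bg_i,X_i)$ are independent, and $\bg=\bg_1\cdots\bg_k$. By the chain rule and this independence,
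\begin{align*}
I(\bg;X_V|X_1,\dots,X_k)\le\sum_iI(\bg_i;X_V|X_1,\dots,X_k,\bg_{<i})\le\sum_iI(\bg_i;X_V|X_i,\bg_{-i})\,.
\end{align*}
Given $\bg_{-i}$, we have $\bg=\ba\bg_i\bb$ with $\ba,\bb$ known. Hence $X_V$ can be generated from an observation of $\bg_i$ through $V$, and the $i$-th term is at most $\delta(V|R_i)$.
\end{proof}

Call $Q$ \emph{reversible} if a measurable involution of its output space turns $Q$ into $Q^\sT$. For such a channel the orientation of the edges is irrelevant.

\begin{lemma}\label{lem:Reverse}
Let $Q$ be equivariant. The channel $\bar Q=Q*Q^\sT$ is equivariant, reversible and degraded from $Q$. It satisfies $I(\bar Q)\ge I(Q)-\delta(Q)$ and $\delta(\bar Q)\le2\delta(Q)$.
\end{lemma}
\begin{proof}
The input is $\bg=\bg_1\bg_2$, and the output consists of $X_1\sim Q(\,\cdot\,|\bg_1)$ and $X_2\sim Q(\,\cdot\,|\bg_2^{-1})$. Exchanging $X_1$ and $X_2$ is the required involution. The variables $\bg,X_1,X_2$ are pairwise independent, so $I(\bar Q)=I(X_1;X_2|\bg)$. Given $\bg$, the element $\bg_1$ is uniform and $\bg X_2$ is a second observation of it. Hence $I(\bar Q)\ge I(Q)-\delta(Q)$ by \eqref{eq:Relative}. By Lemma~\ref{lem:Series}, $\bar Q$ is degraded from both $Q$ and $Q^\sT$, and
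$\delta(\bar Q)\le\delta(\bar Q|Q)+\delta(\bar Q|Q^\sT)\le\delta(Q)+\delta(Q^\sT)$.
\end{proof}

A \emph{drawing} of one graph in another consists of a map $\phi$ of the vertices and, for each edge $vw$ with $\phi(v)\ne\phi(w)$, an image edge joining $\phi(v)$ to $\phi(w)$. Distinct edges must have distinct images. The other edges are said to be \emph{collapsed}. Drawings can be composed.

\begin{lemma}\label{lem:Drawing}
Let $Q$ be equivariant and reversible. If $\cX$ can be drawn in $\cX'$ with each terminal going to the corresponding terminal, then $Q_\cX\preceq Q_{\cX'}$.
\end{lemma}
\begin{proof}
Let $(\btheta,Y)$ be the model on $\cX'$. For the vertices $v$ of $\cX$ draw independent uniform $\bu_v$, except that $\bu_v$ is the identity at the terminals. Put $\tilde\btheta_v=\btheta_{\phi(v)}\bu_v$. For a collapsed edge, sample $\tilde Y_{vw}\sim Q(\,\cdot\,|\bu_v^{-1}\bu_w)$. For any other edge, let $\tilde Y_{vw}=\bu_v^{-1}Y_e\bu_w$, where $e$ is its image, oriented from $\phi(v)$ to $\phi(w)$. Then $(\tilde\btheta,\tilde Y)$ is the model on $\cX$, with the same values at the terminals, and $\tilde Y$ was produced from $Y$ and independent randomness.
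\end{proof}

For example, collapsing all edges not incident to $x$ shows that $I(\btheta_x^{-1}\btheta_y;Y)\le I(Q)+(2d-1)\delta(Q)$ for reversible $Q$. In this case, and for fixed $d$, Theorem~\ref{thm:Main} determines the long-range information up to $O(\delta(Q))$.

The \emph{total correlation} $\TC(X_0,\dots,X_m)=\sum_iI(X_i;X_{<i})$ is the relative entropy of the joint law with respect to the product of the marginals. It does not depend on the order of the variables.

\begin{lemma}\label{lem:TC}
Suppose that $\TC(X)<\infty$, and that each $X_i'$ is obtained from $X_i$ through a kernel, independently for different $i$. Then
\begin{align*}
\TC(X)-\TC(X')\le\sum_i\big[I(X_i;X_{-i})-I(X_i';X_{-i})\big]\,.
\end{align*}
\end{lemma}
\begin{proof}
Replace the variables one at a time. With $U_i=(X'_{<i},X_{>i})$, the $i$-th replacement lowers the total correlation by $I(X_i;U_i)-I(X_i';U_i)=I(X_i;U_i|X_i')$. By data processing, this is at most $I(X_i;X_{-i}|X_i')$, which is the $i$-th summand.
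\end{proof}

\section{A toy example}\label{sec:Toy}

For motivation, consider real unknowns with Gaussian noise, as in \cite[Section 4]{AMMSS}. A network is then described by one number, its effective resistance $r$. It loses $\frac12\log r$ nats compared with a single edge, while a second look is worth $\frac12\log2$. So the analogue of \eqref{eq:Main} says that resistances in $\Z^3$ are bounded.

A classical way to prove such a bound is to exhibit a simple subnetwork \cite{DS}. Put $L$ copies of a network in series, and put $M$ such strands in parallel, using a bounded number of extra edges to tie their ends. Iterating gives $r_{n+1}\le{\rm const}+(L/M)\,r_n$, which stays bounded if $M>L$. In three dimensions, $M$ parallel strands occupy a width of order $\sqrt M$. This leaves room for the construction if $\sqrt M\ll L<M$. For a general channel no single number determines the next iterate. We will see that the condition $M>L$ is nevertheless sufficient.

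For integer unknowns, our results give a statement with no moment assumption and no restriction on the noise level.

\begin{corollary}
Let $d\ge3$ and $Y_{uv}=\theta_v-\theta_u+Z_{uv}$, where the $\theta_v$ are arbitrary integers and the $Z_{uv}$ are i.i.d.\ integers with $H(Z)<\infty$. There are estimators such that $\prob\big(T_{xy}(Y)=\theta_y-\theta_x\big)\ge e^{-C_1H(Z)}$ for all $\theta$ and all $x,y$.
\end{corollary}
\begin{proof}
Fix a box containing the edges used in Theorem~\ref{thm:Main}, and a spanning tree of the box. Let $S$ be the signed sum of the noise along the tree path from $x$ to $y$. Let $\Gamma$ be the vector of its signed sums around the fundamental cycles, which can be computed from $Y$.

In the model reduced modulo $q$, with uniform unknowns, the observations on the tree are independent of the noise. So \eqref{eq:Finite} gives $H(S\bmod q\,|\,\Gamma\bmod q)\le C_1H(Z)$. Since $H(S,\Gamma)<\infty$, letting $q\to\infty$ yields $H(S|\Gamma)\le C_1H(Z)$. Take $T_{xy}$ to be the signed sum of $Y$ along the path, minus the most likely value of $S$ given $\Gamma$. Conclude as in Corollary~\ref{cor:Finite}.
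\end{proof}

\section{Proof of Theorem \ref{thm:Main}}\label{sec:Main}

We define a sequence of networks, show that they lose a bounded amount of information, and then draw them in $\Z^3$. Fix
\begin{align*}
B=60^2,\qquad A=60^3,\qquad L=300000,\qquad M=600^2=B^2/36,\qquad K=3B^7 .
\end{align*}
Note that $A+18\le L<M$.

A \emph{hub} is a cycle of length $(M+1)K$ with $M+1$ equally spaced pendant paths of length $K$, called legs. The free ends of the legs are the \emph{ports}, numbered $0,\dots,M$ in cyclic order. Let $\cN_0$ be a path of length $K$, and define recursively:
\begin{itemize}
\item $\cA_n$ consists of $L$ copies of $\cN_n$ in series.
\item $\cN_{n+1}$ consists of two hubs, whose ports $i$ are joined by a copy of $\cA_n$ for each $1\le i\le M$. Its terminals are the two ports $0$.
\end{itemize}
As an unoriented graph, each of these networks has an automorphism exchanging its terminals. We can draw $\cN_1$ in $\cN_0$ by collapsing everything except leg $0$ of the first hub. By induction, $\cN_{n+1}$ can be drawn in $\cN_n$, and $\cA_{n+1}$ in $\cA_n$, preserving terminals.

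\begin{lemma}\label{lem:Potential}
Let $Q$ be equivariant and reversible. Then, for all $n$,
\begin{align*}
I(Q_{\cA_n})\ge I(Q)-C_*\,\delta(Q)\,,\qquad C_*=\frac{M(L+1)}{M-L}\,(2L+6)K\,.
\end{align*}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:Drawing}, $Q_{\cN_{n+1}}\preceq Q_{\cN_n}$ and $Q_{\cA_{n+1}}\preceq Q_{\cA_n}$. For two networks glued at their terminals, write $\langle\cX,\cX'\rangle$ for the mutual information between their observations. Set
\begin{align*}
r_n=\langle\cN_n,\cA_n\rangle\,,\qquad s_n=\langle\cN_{n+1},\cA_n\rangle\,.
\end{align*}
By data processing, $s_n\le r_n\le I(Q_{\cA_n})$. We apply Lemma~\ref{lem:TC} to two graphs.

The first is a ring of $L+1$ copies of $\cN_n$, with one variable for the observations on each copy. Any $L$ of the copies form $\cA_n$. Their observations are independent, because the differences along a path are independent. The total correlation is therefore $r_n$. Degrading every copy to $\cN_{n+1}$, we get $r_n-r_{n+1}\le(L+1)(r_n-s_n)$. Equivalently,
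\begin{align}
s_n-r_{n+1}\le\frac{L}{L+1}\,(r_n-r_{n+1})\,.\label{eq:Ring}
\end{align}

The second consists of two hubs with all $M+1$ pairs of ports joined by copies of $\cA_n$. Let $W$ denote the observations on the hubs, and $X_0,\dots,X_M$ those on the copies. Put $\tau_n=\TC(W,X_0,\dots,X_M)$. By the rotational symmetry of the hub, deleting any one copy leaves $\cN_{n+1}$. Thus $I(X_i;W,X_{-i})=s_n$. If $X_i$ alone is degraded to $\cA_{n+1}$, this mutual information becomes $r_{n+1}$. Degrading all the $X_i$ and leaving $W$ unchanged, we obtain
\begin{align}
\tau_n-\tau_{n+1}\le(M+1)(s_n-r_{n+1})\,.\label{eq:Bundle}
\end{align}
By \eqref{eq:Ring} and \eqref{eq:Bundle}, the potential
\begin{align*}
\Phi_n=\frac{\tau_n}{M+1}-\frac{L}{L+1}\,r_n
\end{align*}
is nondecreasing in $n$.

We bound $\Phi_n$ from above and $\Phi_0$ from below using
\begin{align}
\tau_n=\sum_{i=0}^MI(X_i;W,X_{<i})\,.\label{eq:Tau}
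\end{align}
The term $i=0$ vanishes. Indeed, left multiplication on one of the hubs does not affect $W$, so the difference between the two ports $0$ is independent of $W$. Each other term is at most $s_n\le r_n$. Hence
\begin{align*}
\Phi_n\le\kappa\,r_n\,,\qquad\kappa=\frac M{M+1}-\frac L{L+1}>0\,.
\end{align*}
For $n=0$ and $i\ge1$, the copies $i-1$ and $i$ are paths of length $LK$. Together with $3K$ edges of each hub, they form a cycle of length $\ell=(2L+6)K$. The $i$-th term of \eqref{eq:Tau} is at least the mutual information between one edge of copy $i$ and the rest of this cycle, for the following reason. Call the observation on that edge $X$, and let $X''$ denote the other observations on copy $i$. Since the copy is a path, $X''$ is independent of $X$. Therefore
\begin{align*}
I(X_i;W,X_{<i})\ge I(X;W,X_{<i}\,|\,X'')=I(X;W,X_{<i},X'')\,.
\end{align*}
By \eqref{eq:Relative} and Lemma~\ref{lem:Series}, applied to the rest of the cycle, the right side is at least $I(Q)-\ell\,\delta(Q)$. Also $r_0\le I(Q_{\cA_0})\le I(Q)$. Altogether,
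\begin{align*}
\kappa\,r_n\ge\Phi_n\ge\Phi_0\ge\kappa\,I(Q)-\frac{M}{M+1}\,\ell\,\delta(Q)\,.
\end{align*}
Dividing by $\kappa$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:Embed}
For any $x\ne y$ in $\Z^3$, some $\cA_n$ can be drawn in $\Z^3$ with its terminals at $x$ and $y$.
\end{lemma}

The difficulty is that the $M$ strands leaving a hub start next to each other, and must be moved far apart using a bounded number of copies of $\cN_n$. We prepare the proof with some definitions and two claims.

A \emph{link} from $x$ to $y$ is a finite set of edges of $\Z^3$ in which $\cN_n$ can be drawn with terminals at $x,y$, for some $n$ and hence for all larger $n$. Any path of length at most $K$ is a link, including the empty path. An \emph{$m$-chain} is a concatenation of at most $m$ edge-disjoint links. Collapsing superfluous copies, we can draw $\cA_n$ in any $L$-chain when $n$ is large.

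Write points of $\reals^3$ as $z=(z_1,z_\perp)$, and let $|\cdot|$ be the supremum norm. Mirror images are taken in a plane $z_1={\rm const}$. A set of edges \emph{lies in} a region if the edges, without their endpoints, are contained in it. Define
\begin{align*}
\sC(w,t)=\{z:\ 0<z_1<t,\ |z_\perp|<\min(z_1,w)\}\,.
\end{align*}
The \emph{pencil} of width $b$ around the segment from $0$ to $(n,0,0)$ is $\{z:\ |z_\perp|<\min(z_1,n-z_1,b)\}$. Pencils around other axis-parallel segments are defined by symmetry. Two pencils of width $b$ are disjoint if their segments are at distance at least $2b$, or if they meet only in a common endpoint.

Enumerate $\{0,\dots,599\}^2$ as $u_1=0,u_2,\dots,u_M$ along a Hamiltonian cycle of this grid. Note that $|6u_i|\le B-6$. The \emph{standard hub} is the following drawing of a hub, in which superfluous edges are collapsed. Port $0$ is at the origin, and leg $0$ runs along the axis to $(B,6u_1)$. The cycle visits $(B,6u_1),\dots,(B,6u_M)$ along the dilated Hamiltonian cycle. For $i\ge1$, leg $i$ is the edge from $(B,6u_i)$ to $(B+1,6u_i)$. The standard hub lies in $\sC(B,B+1)$. The definition of $\cN_{n+1}$ gives the following rule.
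\begin{itemize}
\item[$(\star)$] Take a translate of the standard hub and a translate of its mirror image. Join their ports $i$ by an $L$-chain for each $1\le i\le M$. If all the pieces are edge-disjoint, their union is a link between the ports $0$.
\end{itemize}

Let $a_k=KA^k$ and $b_k=B^k$. We will establish two properties.
\begin{itemize}
\item[$({\rm P}_k)$] The endpoints of any axis-parallel lattice segment of length at most $a_k$ are joined by a link lying in its pencil of width $b_k$.
\item[$({\rm S}_k)$] For some integer $t_k\in[b_k,4b_k]$, there are $9$-chains from port $i$ of the standard hub to $(t_k,6b_{k-1}u_i)$, $1\le i\le M$, such that the hub and the chains are edge-disjoint and lie in $\sC(b_k,t_k)$.
\end{itemize}
We call the structure in $({\rm S}_k)$ a \emph{$k$-splitter}. Its root is the origin, and its tips are the ends of the chains.

\begin{claim}\label{claim:Route}
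Assume $({\rm P}_k)$. Let $w$ be a multiple of $2b_k$ with $4mb_k\le w\le a_k/3$. Let $p_1,\dots,p_m$ be distinct points of $6b_k\Z^2$, and likewise $p_1',\dots,p_m'$, all of norm at most $w-6b_k$. For any integer $t\ge\max_i|p_i|$, there are edge-disjoint $8$-chains from $(t,p_i)$ to $(t+3w,p_i')$ lying in $\sC(w,t+3w)\cap\{z_1>t\}$.
\end{claim}
\begin{proof}
Put $\sigma=2b_k$, and write $p_i=(p_{i1},p_{i2})$, $p'_i=(p'_{i1},p'_{i2})$. We join the $i$-th pair by a path of eight segments. It runs forward to the plane $z_1=t+2w$, steps from $p_i$ to $p_i+(\sigma,0)$, and runs forward to the plane $z_1=t+2w+i\sigma$. Within that plane it follows
\begin{align*}
p_i+(\sigma,0)\ \to\ p_i+(2\sigma,0)\ \to\ (p_{i1}+2\sigma,\,p'_{i2}+\sigma)\ \to\ p_i'+(0,\sigma)\ \to\ p_i'\,.
\end{align*}
It then runs forward to its endpoint.

These paths follow the grid $(t,0,0)+\sigma\Z^3$. They are clearly disjoint in $\{z_1\le t+2w\}$. Beyond this plane, measure transverse coordinates in units of $\sigma$, modulo $3$. The forward segments lie on distinct lines, with residue $(1,0)$ or $(0,0)$. Each transverse part has its own plane, and its interior grid vertices have first residue $2$ or second residue $1$. Hence the paths are self-avoiding and pairwise disjoint. It follows that the pencils of width $b_k$ around all the segments are disjoint.

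Every segment has length at most $2w\le a_k$, so $({\rm P}_k)$ replaces it by a link. All the pencils lie in $\{t<z_1<t+3w,\ |z_\perp|<w\}$. The first pencil of each path satisfies $|z_\perp|<z_1$ because $|p_i|\le t$, and the others do because they lie in $\{z_1>w\}$.
\end{proof}

We refer to this construction as \emph{routing} at level $k$ and width $w$.

\begin{claim}\label{claim:Induction}
Property $({\rm P}_k)$ holds for all $k\ge0$, and $({\rm S}_k)$ holds for all $k\ge1$.
\end{claim}
\begin{proof}
Straight paths give $({\rm P}_0)$. The standard hub, with empty chains, is our $1$-splitter. We proceed by induction in the order $({\rm P}_1),({\rm S}_2),({\rm P}_2),\dots$

\medskip\noindent{\bf 1.} \emph{$({\rm S}_k)$ and $({\rm P}_{k-1})$ imply $({\rm P}_k)$.}
Consider the segment from $0$ to $(n,0,0)$. We may assume $a_{k-1}<n\le a_k$, so that $n>8b_k\ge2t_k$. Place a $k$-splitter at one end and its mirror image at the other. Corresponding tips are joined by $M$ parallel segments at mutual distance at least $6b_{k-1}$. Cut each into at most $A$ pieces of length at most $a_{k-1}$, and apply $({\rm P}_{k-1})$ to the pieces. The ports are now joined by edge-disjoint $(A+18)$-chains, and $(\star)$ gives a link. The middle part lies in $\{t_k<z_1<n-t_k,\ |z_\perp|<b_k\}$. Since $t_k\ge b_k$, the whole link lies in the required pencil.

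\medskip\noindent{\bf 2.} \emph{Fans.}
Let $k\ge2$, and assume both properties at all levels below $k$. Define $J\ge0$ by $6J+2\le k\le6J+7$. For $0\le j\le J$, label the points $(6b_{4j+1}i,0)\in\Z^2$, $0\le i<M^j$, as $f_\alpha$, where $\alpha$ ranges over the words of length $j$ in $\{1,\dots,M\}$. Since $B^2=36M$,
\begin{align}
|f_\alpha|+b_{4j+1}\le(6M^j-5)\,b_{4j+1}\le b_{6j+1}\,.\label{eq:Width}
\end{align}
We construct tree-like structures $F_0\subset F_0^+\subset F_1\subset\dots\subset F_J\subset F_J^+$. The fan $F_j$ lies in $\sC(b_{6j+1},\ell_j)$ for some $\ell_j\le4b_{6j+1}$, and its tips are the points $(\ell_j,f_\alpha)$. The fan $F_0$ is the origin, with $\ell_0=0$.

To obtain $F_j^+$, attach a $(4j+1)$-splitter at each tip of $F_j$. This is allowed because $4j+1<k$. These splitters are disjoint, and by \eqref{eq:Width} the result lies in $\sC(b_{6j+1},\ell_j+t_{4j+1})$. Its tips have distinct transverse positions $f_\alpha+6b_{4j}u_i\in6b_{4j}\Z^2$, and we label them by the words $\alpha i$. We have
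\begin{align*}
4M^{j+1}b_{4j}\le b_{6j+2}\,,\qquad b_{6j+1}\le b_{6j+2}-6b_{4j}\,,\qquad a_{4j}/3=b_{6j+7}\,.
\end{align*}
So these tips can be routed at level $4j$ and any width $w\in\{b_{6j+2},\dots,b_{6j+7}\}$, to any distinct targets in $6b_{4j}\Z^2$ of norm at most $w-6b_{4j}$.

For $j<J$, we obtain $F_{j+1}$ by routing the tip $\alpha i$ to $f_{\alpha i}$, with $w=b_{6j+7}$. The targets are admissible by \eqref{eq:Width}, and $\ell_{j+1}=\ell_j+t_{4j+1}+3b_{6j+7}\le4b_{6j+7}$.

\medskip\noindent{\bf 3.} \emph{The $k$-splitter.}
We now close each of the $M$ main branches of $F_J^+$ separately. Write the label of a tip of $F_J^+$ as $i\beta$, where $i$ is its first letter. Route this tip to $6b_{k-1}u_i+f_\beta$, at level $4J$ and width $b_k$. Since $|f_\beta|<b_{6J+1}\le b_{k-1}$, the targets are distinct points of $6b_{4J}\Z^2$, of norm at most $(B-5)b_{k-1}\le b_k-6b_{4J}$.

For each $i$, the targets with first letter $i$ are the tips of a mirror image of $F_J$, translated transversally by $6b_{k-1}u_i$. Attach these $M$ mirror images. They are disjoint, and their roots are the points $(t_k,6b_{k-1}u_i)$, where
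\begin{align*}
t_k=2\ell_J+t_{4J+1}+3b_k\in[b_k,4b_k]\,.
\end{align*}
All the pieces are edge-disjoint and lie in $\sC(b_k,t_k)$.

It remains to count links. Fix $i$ and a word $\beta$ of length $j\le J$. Let $v_{i\beta}$ be the point to which the tip $i\beta$ of $F_j^+$ was routed. Let $v'_{i\beta}$ be the tip $\beta$ of $F_j$ within the $i$-th mirror image. We show by downward induction on $j$ that the pieces between $v_{i\beta}$ and $v'_{i\beta}$ form a link. For $j=J$ the two points coincide. For $j<J$ they are the roots of a splitter and of a mirrored splitter. The ports $l$ of these two splitters are joined by a $9$-chain, an $8$-chain, the link from $v_{i\beta l}$ to $v'_{i\beta l}$, an $8$-chain and a $9$-chain. This makes at most $35\le L$ links, so $(\star)$ applies.

Finally, $F_0^+$ is the standard hub. Its port $i$ is joined to $v_i$ by an $8$-chain, and $v_i$ is joined to $v_i'=(t_k,6b_{k-1}u_i)$ by one link. This proves $({\rm S}_k)$.
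\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Embed}]
Join $x$ to $y$ by segments parallel to the first, second and third axes, in this order, omitting those of length zero. Their pencils are disjoint, whatever the width. For consecutive segments this was noted above. If the origin is placed at the end of the first segment, then the first pencil lies in $\{|z_3|<|z_1|\}$ and the third in $\{|z_1|<|z_3|\}$. Hence $({\rm P}_k)$, with $k$ large, gives a $3$-chain from $x$ to $y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Main}]
The vertices $x,y$ belong to a subgraph $\Z^2\times\gamma\cong\Z^3$, where $\gamma$ is a doubly infinite self-avoiding path in $\Z^{d-2}$. Degrade every observation on this subgraph to $\bar Q$. By Lemmas~\ref{lem:Embed}, \ref{lem:Drawing}, \ref{lem:Potential} and~\ref{lem:Reverse}, for some $n$,
\begin{align*}
I(\btheta_x^{-1}\btheta_y;Y)\ge I(\bar Q_{\cA_n})\ge I(\bar Q)-C_*\delta(\bar Q)\ge I(Q)-(1+2C_*)\,\delta(Q)\,.
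\end{align*}
This is \eqref{eq:Main}. A uniform positive lower bound on the left side implies weak recovery, as shown in Appendix~\ref{app:Recovery}.
\end{proof}

\section{Proof of Theorem \ref{thm:High}}\label{sec:High}

We use the extra dimensions to replace each edge of a copy of $\Z^3$ by a hypercube. We then add noise to make $\delta$ small, and apply \eqref{eq:Finite}. Let $h=H(Q)$ and $k=1+\lfloor(d-3)/42\rfloor$. By Corollary~\ref{cor:Finite} we may assume that $d$ is large, so that $k\ge3$. We may also assume $x\ne y$. The first step is a chain-rule argument in the spirit of the area theorem of coding theory \cite{RU}.

\begin{claim}\label{claim:Cube}
The positively oriented cube $\{0,1\}^k$ has an edge $e_*$ with the following property. If $R$ is the channel of the cube with $e_*$ deleted, with the endpoints of $e_*$ as terminals, then $\delta(Q|R)\le\eps h$, where $\eps=2/(k-2)$.
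\end{claim}
\begin{proof}
Let $\bg_E=(\bg_e)$ be the differences along all edges, and let $T$ be a spanning tree. The differences along $T$ determine $\bg_E$, so $I(\bg_E;Y_{T^c}|Y_T)\le H(\bg_E|Y_T)\le2^kh$. Expand the left side by the chain rule. The term for an edge $e$ is $I(Q)-I(Y_e;U)$, where $U$ is a subfamily of $Y_{-e}$. It is therefore at least $I(Q)-I(Y_e;Y_{-e})$. There are at least $(k-2)2^{k-1}$ terms, so the claim follows from \eqref{eq:Relative}.
\end{proof}

\begin{claim}\label{claim:Place}
There is a subgraph $\Lambda\cong\Z^3$ of $\Z^d$ containing $x,y$, and for each edge $e$ of $\Lambda$ a positively oriented copy of $\{0,1\}^k$ with $e_*$ placed on $e$, such that the cubes of two different edges meet only in a common endpoint of these edges.
\end{claim}
\begin{proof}
Take $\Lambda=\Z^2\times\gamma$, where $\gamma$ has at most three vertices for each value of the coordinate $z_3$. If $x$ and $y$ agree in the coordinates $4,\dots,d$, a line in direction $3$ will do. Otherwise, let $w_0,\dots,w_n$ be a shortest path between their projections on these coordinates, and let $t=\max(x_3,y_3)$. Let $\gamma$ rise from $-\infty$ to $(t,w_0)$, continue through $(t,w_1),(t+1,w_1),(t+1,w_2),\dots,(t+n-1,w_n)$, and descend to $-\infty$.

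A \emph{fiber} is the set of vertices of $\Lambda$ with given first three coordinates. For each pair of distinct vertices in a fiber, mark one coordinate in which they differ. An edge $e$ meets at most two fibers. These have at most $6$ marked coordinates and meet at most $35$ other edges.

Fix $42$ disjoint subsets of $\{4,\dots,d\}$ of size $k-1$. Greedily assign one of them, $D_e$, to each edge $e$, so that $D_e$ avoids those marked coordinates and differs from the sets assigned to those other edges. The direction of $e$ is either at most $3$ or marked, so it is not in $D_e$. Place the cube of $e$ along this direction and the directions in $D_e$. Its vertices have the form $v+u$, with $v$ an endpoint of $e$ and $u$ supported on $D_e$.

Suppose that $v+u=v'+u'$ for two different edges $e,e'$. Then $v$ and $v'$ are in the same fiber and agree in its marked coordinates, so $v=v'$. Since $D_e\cap D_{e'}=\emptyset$, we get $u=u'=0$.
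\end{proof}

The observations on these cubes give a synchronization model on $\Lambda$ with channel $R$. Let $V_m$ be the channel consisting of $m$ conditionally independent uses of $Q$, and let $h_m=H(V_m)$. Then $h_1=h$ and $\delta(V_m)=h_m-h_{2m}$. By conditional independence, $\delta(V_m|R)\le m\,\delta(Q|R)\le m\eps h$.

Degrade $R$ on every edge to $U_m=R*V_m$. By Lemma~\ref{lem:Series},
\begin{align*}
\delta(U_m)\le\delta(V_m|U_m)\le m\eps h+h_m-h_{2m}\,.
\end{align*}
The definition of $\delta(V_m|U_m)$ also gives $H(U_m)\le h_m+\delta(V_m|U_m)$. Now \eqref{eq:Finite}, applied on $\Lambda$, yields
\begin{align}
H(\btheta_x^{-1}\btheta_y|Y)\le h_m+C_1(h_m-h_{2m})+C_1m\eps h\qquad\text{for every }m\ge1\,.\label{eq:Family}
\end{align}

Let $J=\lfloor\frac12\log_2d\rfloor$, $\rho=1+1/C_1$, and $\Delta=H(\btheta_x^{-1}\btheta_y|Y)-C_12^J\eps h$. For $m=1,2,4,\dots,2^{J-1}$, inequality \eqref{eq:Family} implies $\Delta-h_{2m}\ge\rho\,(\Delta-h_m)$. Iterating, and using $h_{2^J}\ge0$, we get $\Delta\ge\rho^J(\Delta-h)$. Therefore
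\begin{align*}
H(\btheta_x^{-1}\btheta_y|Y)\le\Big(\frac1{1-\rho^{-J}}+\frac{2C_1\sqrt d}{k-2}\Big)\,h\,,
\end{align*}
which proves \eqref{eq:High}. If $I(Q)\ge Cd^{-c}\log|\Group|$, the right side of \eqref{eq:High} is strictly less than $\log|\Group|$. Weak recovery then follows as in Corollary~\ref{cor:Finite}.\qed

\appendix

\section{From mutual information to weak recovery}\label{app:Recovery}

Write $\bg=\btheta_x^{-1}\btheta_y$, and suppose that $I(\bg;Y)\ge\eps>0$ for all $x\ne y$. We must check that this information cannot escape to finer and finer scales of $\Group$ as $\|x-y\|\to\infty$.

Take $x,y$ nonadjacent. Conditioning on $\btheta_x$ being the identity does not change the law of $(\bg,Y)$, and makes $\bg=\btheta_y$. Let $S$ consist of the unknowns at the neighbors of $y$ and the observations on the edges incident to $y$. Then $\bg\to S\to Y$ is a Markov chain. The law of $(\bg,S)$ does not depend on $x,y$, and $I(\bg;S)\le2d\,I(Q)<\infty$.

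Mutual information is a supremum over finite partitions. So there is a finite Borel partition of $\Group$ into cells of positive measure, independent of $x,y$, such that $I(\bg;S\,|\,[\bg])\le\eps/2$, where $[\bg]$ is the cell of $\bg$. By data processing, $I(\bg;Y\,|\,[\bg])\le\eps/2$. Bounding relative entropy by the $\chi^2$ divergence, we get
\begin{align*}
\frac\eps2\le I([\bg];Y)\le\sum_{\text{cells }D}\frac{{\rm Var}\big(\prob(\bg\in D|Y)\big)}{\prob(\bg\in D)}\,.
\end{align*}
By the Peter--Weyl theorem, the centered indicators of the cells can be approximated in $L^2$ by linear combinations of matrix coefficients of nontrivial irreducible unitary representations. Conditional expectation is a contraction in $L^2$. Hence there are $\eps'>0$ and a finite list of such representations, both independent of $x,y$, such that $\hat\pi=\E\{\pi(\bg)|Y\}$ satisfies $\E\|\hat\pi\|_F^2\ge\eps'$ for some $\pi$ in the list.

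The continuous function $\ba\mapsto{\rm Re}\,\Tr(\pi(\ba)\hat\pi^*)$ has mean $\|\hat\pi\|_F^2$ under the posterior. Let $T_{xy}(Y)$ be the first element of a fixed dense sequence at which it exceeds $\|\hat\pi\|_F^2-\eps'/2$. Then
\begin{align*}
\E\,{\rm Re}\,\Tr\,\pi(\btheta_xT_{xy}\btheta_y^{-1})=\E\,{\rm Re}\,\Tr\,\pi(T_{xy}\bg^{-1})\ge\eps'/2\,.
\end{align*}
The character $\Tr\,\pi$ has mean zero under the uniform law and is bounded by $\dim\pi$. So the total variation distance is at least $\eps'/(4\dim\pi)$, as required.

\section{Proof of Theorem \ref{thm:Plane}}

We choose the noise so that the posterior on $\Z_q$ agrees exactly with a model on the circle. We then apply Pfister's form of the Mermin--Wagner argument \cite{Pfister}.

Identify $\Z_q$ with the multiples of $2\pi/q$ in $\reals/2\pi\Z$, and use additive notation. Let $n=\lceil q/4\rceil-1$ and
\begin{align*}
f(t)=\frac1q+\Big(1-\frac1q\Big)\frac{\sin^2((n+1)t/2)}{(n+1)\sin^2(t/2)}\,,\qquad\prob(\bZ=t)=\frac{f(t)}q\,.
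\end{align*}
The function $f$ is a mixture of a constant and a Fej\'er kernel. It is a strictly positive trigonometric polynomial of degree $n$ and mean one. A trigonometric polynomial of degree less than $q$ has the same mean on $\Z_q$ as on the circle, so this defines a probability law. For $0<|j|\le q/2$ we have $\prob(\bZ=2\pi j/q)\le2/j^2$. Comparing with the law on $\Z$ proportional to $(1+j^2)^{-1}$ shows that $H(\bZ)$ is bounded uniformly in $q$.

Fix a finite box $\Lambda$ containing $x,y$, and the observations $Y_\Lambda$ on its edges. Let $\nu$ be the law on circle-valued configurations with density proportional to $\prod_{(u,v)}f(Y_{uv}-\theta_v+\theta_u)$. Let $\varphi$ be the density of $\theta_y-\theta_x$ under $\nu$, with respect to the uniform law. The product has degree at most $4n<q$ in each variable. So $\varphi$ has degree at most $4n$, and each integral can be replaced by an average over $\Z_q$. This gives
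\begin{align}
\prob(\btheta_y-\btheta_x=t\,|\,Y_\Lambda)=\varphi(t)/q\,,\qquad t\in\Z_q\,.\label{eq:Exact}
\end{align}

Let $\psi(v)=\min\{1,\log(1+\|v-x\|_2)/\log(1+\|y-x\|_2)\}$, and let $\nu_s$ be the image of $\nu$ under $\theta\mapsto\theta+s\psi$. Writing $D$ for relative entropy, a second-order expansion gives, for $|s|\le\pi$,
\begin{align*}
D(\nu\|\nu_s)+D(\nu\|\nu_{-s})\le\pi^2\,\|(\log f)''\|_\infty\sum_{(u,v)}(\psi(u)-\psi(v))^2=O_q\big(1/\log\|x-y\|_2\big)\,.
\end{align*}
By Pinsker's inequality, $\|\varphi-\varphi(\,\cdot-s)\|_{L^1}\le\eps$, where $\eps\to0$ as $\|x-y\|\to\infty$, uniformly in $s$, $\Lambda$ and $Y_\Lambda$. Averaging over $s$ gives $\|\varphi-1\|_{L^1}\le\eps$. Every Fourier coefficient of $\varphi-1$ is then at most $\eps$ in modulus, so $\|\varphi-1\|_\infty\le8n\eps$.

By \eqref{eq:Exact} and martingale convergence as $\Lambda\uparrow\Z^2$, the posterior of $\btheta_y-\btheta_x$ given $Y$ is within $4n\eps$ of the uniform law in total variation. The same bound then holds for the error of any estimator.\qed

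\begin{thebibliography}{KYMP14}

\bibitem[AB18]{AB} E.~Abbe and E.~Boix, \emph{An information-percolation bound for spin synchronization on general graphs}, arXiv:1806.03227 (2018).

\bibitem[AMM$^+$17]{AMMSS} E.~Abbe, L.~Massouli\'e, A.~Montanari, A.~Sly, and N.~Srivastava, \emph{Group synchronization on grids}, arXiv:1706.08561 (2017).

\bibitem[Ar\i09]{Arikan} E.~Ar\i kan, \emph{Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels}, IEEE Trans. Inform. Theory \textbf{55} (2009).

\bibitem[BPP98]{BPP} I.~Benjamini, R.~Pemantle, and Y.~Peres, \emph{Unpredictable paths and percolation}, Ann. Probab. \textbf{26} (1998).

\bibitem[DS84]{DS} P.~G. Doyle and J.~L. Snell, \emph{Random walks and electric networks}, Mathematical Association of America, 1984.

\bibitem[EA21]{EA} A.~El~Alaoui, \emph{Efficient $\Z_2$ synchronization on $\Z^d$ under symmetry-preserving side information}, arXiv:2106.02111 (2021).

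\bibitem[GS21]{GS} C.~Garban and T.~Spencer, \emph{Continuous symmetry breaking along the Nishimori line}, arXiv:2109.01617 (2021).

\bibitem[KV83]{KV} V.~A. Kaimanovich and A.~M. Vershik, \emph{Random walks on discrete groups: boundary and entropy}, Ann. Probab. \textbf{11} (1983).

\bibitem[KYMP14]{KYMP} S.~Kumar, A.~J. Young, N.~Macris, and H.~D. Pfister, \emph{Threshold saturation for spatially coupled LDPC and LDGM codes on BMS channels}, IEEE Trans. Inform. Theory \textbf{60} (2014); arXiv:1309.7543.

\bibitem[Pfi81]{Pfister} C.-E. Pfister, \emph{On the symmetry of the Gibbs states in two dimensional lattice systems}, Comm. Math. Phys. \textbf{79} (1981).

\bibitem[PW18]{PW} Y.~Polyanskiy and Y.~Wu, \emph{Application of information-percolation method to reconstruction problems on graphs}, arXiv:1806.04195 (2018).

\bibitem[RU08]{RU} T.~Richardson and R.~Urbanke, \emph{Modern coding theory}, Cambridge University Press, 2008.

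\bibitem[Tao10]{Tao} T.~Tao, \emph{Sumset and inverse sumset theory for Shannon entropy}, Combin. Probab. Comput. \textbf{19} (2010).

\end{thebibliography}

\end{document}
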